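\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{step}{Step}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\G}{\mathbb G}
\newcommand{\eps}{\epsilon}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Perp}{\perp\!\!\!\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\begin{document}

\title{\textsc{On the Limit Theory of a Kernel Test of Independence and Goodness-of-fit: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
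\noindent \citet{SS} check a linear regression model by computing the Hilbert--Schmidt independence criterion between the predictors and the least squares residuals. The null limit of their statistic and the validity of their bootstrap rest on one theorem for triangular arrays, which they prove by a second-order expansion into $V$-statistics of order four. We give a short proof. The statistic is the squared norm of a sample covariance, and one first-order expansion turns that covariance into a sample mean. No theory of $U$- or $V$-statistics is used, and the same argument gives the limit under the alternatives. The assumptions are weaker than the original ones. With Gaussian kernels, second moments of the regressors and the error suffice for the null limit and for almost sure consistency of the bootstrap under the null.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent observations from the regression model
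\begin{equation}\label{eq:model}
Y=m(X)+\eta,\qquad \E(\eta\mid X)=0,
\end{equation}
with $X\in\R^{d_0}$ and $Y\in\R$. A known measurable map $g:\R^{d_0}\to\R^d$ defines the linear class $\mathcal M=\{g(\cdot)^\T\beta:\beta\in\R^d\}$. Classical inference for this class relies on the hypothesis
\[
H_0:\ X\Perp\eta,\quad m\in\mathcal M .
\]
\citet{SS}, henceforth SS, test $H_0$ with the Hilbert--Schmidt independence criterion \citep{G05,G08} of the predictors and the residuals, a statistic denoted by $T_n$. They show that $nT_n$ has a limit distribution under $H_0$, that a residual bootstrap reproduces this limit, and that $T_n$ is asymptotically normal under the alternatives. The first two results come from their main theorem, Theorem~6.1, on triangular arrays. All references to SS follow the numbering of arXiv:1302.5831.

The proof in SS expands the scalar $T_n$ to second order in the estimation error. This produces three $V$-statistics of order four, each with its own normalization. They are compared with their fixed-distribution counterparts by counting coincidences among eight indices, and then reduced by Hoeffding projections and a spectral decomposition. The alternatives require a separate expansion. Related residual-based tests have since been studied through $U$- and $V$-statistics by \citet{WLZ}, \citet{XH} and \citet{LXZ}.

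It is a familiar idea to study a quadratic statistic before it is squared. \citet{dWR} do so for degenerate $V$-statistics with estimated parameters, \citet{WD} for the distance covariance of time series residuals, and \citet{FR} for general kernel tests. \citet{DFG} derive the limits of the criterion for observed variables from a central limit theorem in Hilbert space. The work closest to ours is \citet{WSMG}, who linearize the feature map of a regression residual and take the squared norm last. They treat a different statistic, a debiased estimator with sample splitting and a nonparametric fit, and they assume bounded kernels and a feature map with two bounded derivatives. Their theorem does not cover $T_n$ or the bootstrap of SS.

In this paper we apply that idea to $T_n$ itself. What keeps the proof short is that the whole nonlinear remainder is removed by one use of the Cauchy--Schwarz inequality, \eqref{eq:rem} below. This works because the errors in the fitted values have a bounded sum of squares and a vanishing maximum. The bound needs no sample splitting, no second derivative of the feature map, no boundedness of the kernels and no independence between predictor and error. One theorem therefore covers the null, the alternatives and the bootstrap. Its only distributional limit theorem is the multivariate central limit theorem, and no result of SS is used.

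We prove all four limit theorems of SS under weaker assumptions. Two accompanying statements in the arXiv version need amending. Some constants are missing from the explicit formulas for the limits (Remark~\ref{rem:const}), and the null limit can be degenerate in a few exceptional cases (Proposition~\ref{prop:nondeg} and Example~\ref{ex:deg}).

Section~\ref{sec:hsic} recalls the criterion. Section~\ref{sec:method} states the limit theorems for $T_n$, and Section~\ref{sec:boot} treats the bootstrap. Appendix~A, in Section~\ref{sec:A}, states the general theorem and draws its consequences. Its proof opens Appendix~B, in Section~\ref{sec:B}, and can be read directly after \S\,\ref{sec:desc} and \S\,\ref{sec:array}.

\section{The independence criterion as a squared norm}\label{sec:hsic}
Let $k$ and $l$ be continuous positive definite kernels on $\R^{d_0}$ and $\R$, with reproducing kernel Hilbert spaces $\mathcal F$ and $\mathcal G$. These spaces are separable, and the feature maps $\phi(x)=k(x,\cdot)$ and $\psi(y)=l(y,\cdot)$ are continuous, with $\|\phi(x)\|^2=k(x,x)$ and $\|\psi(y)\|^2=l(y,y)$. The kernel $k$ is called characteristic if $\int\phi\,dP$ determines $P$ among probability measures with $\int k(x,x)\,dP(x)<\infty$, and similarly for $l$.

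The tensor product $\mathcal F\otimes\mathcal G$ has inner product $\ip{a\otimes b}{a'\otimes b'}=\ip a{a'}\ip b{b'}$. For square integrable random elements $U\in\mathcal F$ and $V\in\mathcal G$, put
\[
\cov(U,V)=\E(U\otimes V)-\E(U)\otimes\E(V)=\E\{(U-\E U)\otimes V\}.
\]
If $(X,\eps)$ has distribution $P$, its Hilbert--Schmidt independence criterion is
\[
\theta(X,\eps)=\|C(P)\|^2,\qquad C(P)=\cov\{\phi(X),\psi(\eps)\};
\]
see \citet{G05}. Clearly $C(P)=0$ when $P$ is a product measure. Throughout, $|\cdot|$ is the Euclidean norm and $c$ is a constant that may change from line to line.

\section{The test and its limit theory}\label{sec:method}
\subsection{Test statistic}
In model~\eqref{eq:model} we always take $\E(Y^2)<\infty$. Let $\hat\beta_n$ be a least squares estimator in $\mathcal M$, with residuals $e_i=Y_i-g(X_i)^\T\hat\beta_n$. With $k_{ij}=k(X_i,X_j)$ and $l_{ij}=l(e_i,e_j)$, the statistic of SS is
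\[
T_n=\frac1{n^2}\sum_{i,j}k_{ij}l_{ij}+\frac1{n^4}\sum_{i,j,q,r}k_{ij}l_{qr}-\frac2{n^3}\sum_{i,j,q}k_{ij}l_{iq}.
\]
Expanding the square shows that
\begin{equation}\label{eq:Cn}
T_n=\|C_n\|^2,\qquad C_n=\frac1n\sum_{i=1}^n\{\phi(X_i)-\bar\phi\}\otimes\psi(e_i),\qquad \bar\phi=\frac1n\sum_{i=1}^n\phi(X_i).
\end{equation}

\subsection{Convergence under the null and the alternatives}
The first two conditions are common to all our results. Subscripts on $l$ that are letters $x$ or $y$ denote partial derivatives.

\begin{condition}\label{c:A}
The matrix $A=\E\{g(X)g(X)^\T\}$ is finite and invertible.
\end{condition}

\begin{condition}\label{c:K}
Both kernels are continuous and characteristic, $l$ is twice continuously differentiable, and $l_{xy}$ is uniformly continuous.
\end{condition}

Under $H_0$ we need only the moments under which the criterion is usually defined.

\begin{condition}\label{c:null}
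$\E\{k(X,X)\}<\infty$ and $\E\{l(\eta,\eta)\}<\infty$.
\end{condition}

\begin{theorem}\label{thm:null}
Under $H_0$ and Conditions~\ref{c:A}--\ref{c:null}, $nT_n$ converges in distribution to the variable $\chi(P_X\times P_\eta)$ defined in \eqref{eq:chi}.
\end{theorem}

The alternatives are
\[
H_1:\ X\not\Perp\eta,\ m\in\mathcal M;\qquad H_2:\ X\Perp\eta,\ m\notin\mathcal M;\qquad H_3:\ X\not\Perp\eta,\ m\notin\mathcal M.
\]
Put $\beta_0=A^{-1}\E\{g(X)Y\}$ and $\eps=Y-g(X)^\T\beta_0$. Then $\E\{g(X)\eps\}=0$, and $\eps=\eta$ when $m\in\mathcal M$. Define the envelope
\[
M=\{1+k(X,X)\}\{1+l(\eps,\eps)\}+\{1+|g(X)|^2\}(1+\eps^2).
\]

\begin{condition}\label{c:alt}
$\E(M)<\infty$.
\end{condition}

\begin{theorem}\label{thm:alt}
Let Conditions~\ref{c:A}, \ref{c:K} and \ref{c:alt} hold. Assume $H_1$, or $H_3$, or $H_2$ with $m(X)-g(X)^\T\beta_0$ not almost surely constant. Then $\theta=\theta(X,\eps)>0$ and $n^{1/2}(T_n-\theta)\to N(0,\sigma^2)$ in distribution, with $\sigma^2$ as in \eqref{eq:chi}.
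\end{theorem}

\subsection{Description of the limits}\label{sec:desc}
Let $(X,\eps)$ have any distribution $P$ with $\E(M)<\infty$ and $\E\{g(X)\eps\}=0$, and write $C=C(P)$. By Lemma~\ref{lem:psi} below, $\psi$ has a derivative $\psi'$ of at most linear growth. Set $\mu=\E\{\phi(X)\}$ and $\nu=\E\{\psi(\eps)\}$, and define
\begin{align}
u&=\{\phi(X)-\mu\}\otimes\{\psi(\eps)-\nu\},\notag\\
Bt&=\cov[\phi(X),\{g(X)^\T t\}\psi'(\eps)]\qquad(t\in\R^d),\notag\\
\xi&=u-C-BA^{-1}g(X)\eps.\label{eq:xi}
\end{align}
The last term of $\xi$ is the effect of estimating the regression coefficient. The element $\xi$ is centered and square integrable. Let $\G_P$ be a centered Gaussian element of $\mathcal F\otimes\mathcal G$ with the covariance of $\xi$. The limits above are given by
\begin{equation}\label{eq:chi}
\chi(P)=\|\G_P\|^2,\qquad \sigma^2=4\,\E\{\ip C\xi^2\}.
\end{equation}
Thus $\chi(P)=\sum_r\kappa_rN_r^2$, where the $N_r$ are independent standard normal variables and the $\kappa_r$ are the eigenvalues of the covariance operator of $\xi$.

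The rest of this subsection relates \eqref{eq:chi} to the description in SS. It is not needed for the limit theorems.

\begin{proposition}\label{prop:nondeg}
Let $P=P_X\times P_\eps$. Then $\chi(P)$ has a density unless $\xi=0$ almost surely. That can happen only if $X$ or $\eps$ is constant, or if both $\eps$ is concentrated on two points and $X$ is concentrated on at most $d+1$ points.
\end{proposition}

SS call the null limit non-degenerate without qualification. Some qualification is needed, since $T_n=0$ if $\eta=0$. Example~\ref{ex:deg} shows that the last exception also occurs under their conditions.

Next let $Z_i=(X_i,\eps_i)$ be independent with distribution $P$, and write $g_i=g(X_i)$. With $l$ and its derivatives evaluated at $(\eps_i,\eps_j)$, put
\[
l^{(0)}_{ij}=l,\qquad l^{(1)}_{ij}=-l_xg_i-l_yg_j,\qquad l^{(2)}_{ij}=l_{xx}g_ig_i^\T+l_{yy}g_jg_j^\T+2l_{xy}g_ig_j^\T.
\]
Let $h^{(p)}$ be the average of $k_{12}(l^{(p)}_{12}+l^{(p)}_{34}-2l^{(p)}_{13})$ over all permutations of the four indices. SS express the limits through
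\begin{gather*}
h^{(0)}_1=\E(h^{(0)}\mid Z_1)-\theta,\qquad h^{(0)}_2=\E(h^{(0)}\mid Z_1,Z_2),\qquad h^{(1)}_1=\E(h^{(1)}\mid Z_1),\\
\gamma=\E(h^{(1)}),\qquad \Lambda=\E(h^{(2)}).
\end{gather*}

\begin{proposition}\label{prop:V}
We have $\sigma^2=\operatorname{var}(4h^{(0)}_1+\gamma^\T A^{-1}g_1\eps_1)$. Suppose further that $P$ is a product measure and that the terms of $h^{(2)}$ are integrable, as they are under the conditions of SS. Let $\lambda_r$ and $f_r$ be the nonzero eigenvalues and orthonormal eigenfunctions of $h_2^{(0)}$. Let $\{(\mathcal Z_r),\mathcal N,\mathcal W\}$ be centered Gaussian with the covariance of $[\{f_r(Z_1)\},h^{(1)}_1,A^{-1}g_1\eps_1]$. Then, in distribution,
\begin{equation}\label{eq:Vform}
\chi(P)=6\sum_r\lambda_r\mathcal Z_r^2+4\,\mathcal W^\T\mathcal N+\tfrac12\mathcal W^\T\Lambda\mathcal W.
\end{equation}
\end{proposition}

\begin{remark}\label{rem:const}
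These are formulas (15) and (14) of SS with the Hoeffding factors $6=\binom42$ and $4=\binom41$ restored, and with $\mathcal W$ having covariance $\E(\eps^2)A^{-1}$ in place of $\E(\eps^2)I$. As a check, take $g\equiv1$ and Gaussian kernels. Then $T_n$ is the ordinary empirical criterion of the true errors, and $\E(nT_n)\to\E\|u\|^2=6\sum_r\lambda_r$ under $H_0$.
\end{remark}

\section{Consistency of the bootstrap}\label{sec:boot}
The resampling scheme of SS runs as follows.

\begin{step}
Center the residuals: $e_i^o=e_i-n^{-1}\sum_je_j$.
\end{step}
\begin{step}
Draw $n$ independent pairs $(X_{in}^*,\eta_{in}^*)$ from the product of the empirical distributions of the $X_i$ and of the $e_i^o$.
\end{step}
\begin{step}
Set $Y_{in}^*=g(X_{in}^*)^\T\hat\beta_n+\eta_{in}^*$, refit by least squares, and let $T_n^*$ be the statistic \eqref{eq:Cn} of the new sample.
\end{step}

Write $\eps^o=\eps-\E(\eps)$.

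\begin{condition}\label{c:boot}
The variables $k(X,X)$, $l(\eps^o,\eps^o)$, $|g(X)\eps|^{4/3}$ and $|g(X)|^2\,l_{xy}(\eps^o,\eps^o)$ are integrable.
\end{condition}

\begin{theorem}\label{thm:boot}
Let Conditions~\ref{c:A}, \ref{c:K} and \ref{c:boot} hold, whether or not $H_0$ does. For almost every data sequence, the conditional distribution of $nT_n^*$ converges weakly to that of $\chi(P_X\times P_{\eps^o})$. Under $H_0$ the limit is $\chi(P_X\times P_\eta)$, and Condition~\ref{c:boot} follows from Conditions~\ref{c:A}--\ref{c:null}.
\end{theorem}

\begin{remark}
Outside the exceptional cases of Proposition~\ref{prop:nondeg}, Theorems~\ref{thm:null} and \ref{thm:boot} show that the bootstrap test has the nominal asymptotic level. For Gaussian kernels the only moments required are $\E\{|g(X)|^2\}$ and $\E(\eta^2)$. SS require four moments of $g(X)$ for the null limit and more than four for the bootstrap.
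\end{remark}

\section{Appendix A}\label{sec:A}
\subsection{The theorem for triangular arrays}\label{sec:array}
For each $n$, let $(X_{in},\eps_{in})$ $(i=1,\ldots,n)$ be independent with distribution $P_n$, and let $Y_{in}=g(X_{in})^\T\beta_n+\eps_{in}$ for some $\beta_n\in\R^d$. Let $\beta_n^*$ be a least squares estimator from this row, and let $C_n^*$ and $T_n^*=\|C_n^*\|^2$ be computed from the row as in \eqref{eq:Cn}. Let $(X,\eps)$ have distribution $P$, and put
\[
W_{in}=\{X_{in},g(X_{in}),\eps_{in}\},\qquad W=\{X,g(X),\eps\}.
\]
We regard $M$ as a function of such a triple.

\begin{condition}\label{c:array}
(a) $\E\{g(X_{1n})\eps_{1n}\}=0$ for all $n$; (b) $W_{1n}\to W$ in distribution; (c) the variables $M(W_{1n})$ are uniformly integrable.
\end{condition}

\begin{theorem}\label{thm:main}
Under Conditions~\ref{c:A}, \ref{c:K} and \ref{c:array},
\[
n^{1/2}\{C_n^*-C(P_n)\}\to\G_P
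\]
in distribution in $\mathcal F\otimes\mathcal G$. In particular, if every $P_n$ is a product measure, then $nT_n^*\to\chi(P)$ in distribution.
\end{theorem}

\begin{remark}\label{rem:prod}
Suppose that $P_n$ and $P$ are product measures. Then Condition~\ref{c:array} holds as soon as $\E(\eps_{1n})=0$, the marginals $\{X_{1n},g(X_{1n})\}$ and $\eps_{1n}$ converge in distribution to $\{X,g(X)\}$ and $\eps$, and the four sequences
\begin{equation}\label{eq:four}
k(X_{1n},X_{1n}),\qquad |g(X_{1n})|^2,\qquad l(\eps_{1n},\eps_{1n}),\qquad \eps_{1n}^2
\end{equation}
are uniformly integrable. Indeed, uniform integrability passes to products of independent nonnegative variables $U$ and $V$, because
\[
\E\{UV1(UV>t^2)\}\le\E\{U1(U>t)\}\E(V)+\E(U)\E\{V1(V>t)\}.
\]
\end{remark}

\subsection{Proofs of Theorems~\ref{thm:null} and \ref{thm:alt}}
Theorem~\ref{thm:null} is the case $P_n=P_X\times P_\eta$ of Theorem~\ref{thm:main} and Remark~\ref{rem:prod}.

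For Theorem~\ref{thm:alt}, take $\beta_n=\beta_0$ and $P_n=P$, the distribution of $(X,\eps)$. Theorem~\ref{thm:main} gives
\[
n^{1/2}(T_n-\theta)=\ip{n^{1/2}(C_n-C)}{C_n+C}\to2\ip{\G_P}{C}\sim N(0,\sigma^2).
\]
If $X$ and $\eps$ were independent, then $\E(\eps\mid X)=m(X)-g(X)^\T\beta_0$ would be constant, and $\eta=\eps-\E(\eps\mid X)$ would be independent of $X$. Each of the three hypotheses excludes one of these conclusions, so $X$ and $\eps$ are dependent.

That dependence forces $C\ne0$ is standard \citep{Ly}, and we recall the argument. Let $\rho$ be a finite signed measure of total mass zero with $\int l(y,y)\,d|\rho|(y)<\infty$. If $\int\psi\,d\rho=0$, then $\rho=0$, since otherwise its normalized positive and negative parts would contradict the characteristic property. If $C=0$, this applies to $D\mapsto\cov\{f(X),1(\eps\in D)\}$ for each $f\in\mathcal F$, so all these covariances vanish. The same fact for $k$, applied to $D'\mapsto\cov\{1(X\in D'),1(\eps\in D)\}$, then gives independence. \qed

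\subsection{Comparison with the conditions of SS}
Condition~1 is the same in both papers. Their Condition~2 implies ours, since it makes $l_{xy}$ Lipschitz. Their moment conditions allow repeated indices, which gives the remaining implications.

\emph{Their Theorem 6.1.} Their Condition~6 asks for product measures, centered errors and the marginal convergence in Remark~\ref{rem:prod}. Their Condition~7 includes uniform integrability of $|g(X_{1n})|^2$, $\eps_{1n}^2$, $k^2(X_{1n},X_{1n})$ and $l^2(\eps_{1n},\eps_{1n})$, and hence of \eqref{eq:four}. So Theorem~\ref{thm:main} applies.

\emph{Their Theorem 3.1.} Their Condition~3 includes integrability of the same four variables with $\eta$ as the error. So Theorem~\ref{thm:null} applies.

\emph{Their Theorem 3.2.} Their Condition~4(a)--(b) gives $\E(Y^2)<\infty$ and integrability of the second term of $M$. Their Condition~4(c)(i) makes both $\E\{k^2(X,X)l^2(\eps,\eps)\}$ and $\E\{k^2(X,X)\}\E\{l^2(\eps,\eps)\}$ finite. Neither factor in the latter product is zero, because $\phi$ and $\psi$ are injective and the dependent variables $X$ and $\eps$ are not constant. Hence $\E(M)<\infty$, and Theorem~\ref{thm:alt} applies.

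\emph{Their Theorem 4.1.} Their Condition~5 makes $k(X,X)$, $l(\eps^o,\eps^o)$, $|g(X)|^2l_{xy}(\eps^o,\eps^o)$, $|g(X)|^4$ and $Y^2$ integrable. By H\"older's inequality, $\E|g(X)\eps|^{4/3}\le\{\E|g(X)|^4\}^{1/3}\{\E(\eps^2)\}^{2/3}<\infty$. So Theorem~\ref{thm:boot} applies.

\section{Appendix B}\label{sec:B}
\subsection{Proof of Theorem~\ref{thm:main}}
We use two elementary lemmas. The differentiability in the first is well known \citep[Lemma~4.34]{SC}. The coupling in the second goes back to \citet{BF}; \citet{LN} and SS apply it to $V$-statistics, whereas we need it only for sample means.

\begin{lemma}\label{lem:psi}
Under Condition~\ref{c:K}, $\psi$ is differentiable and $\ip{\psi'(x)}{\psi'(y)}=l_{xy}(x,y)$. The modulus $\omega(s)=\sup_{|x-y|\le s}\|\psi'(x)-\psi'(y)\|$ tends to $0$ as $s\to0$ and is at most $c(1+s)$. Consequently
\begin{equation}\label{eq:taylor}
\|\psi'(y)\|\le c(1+|y|),\qquad \|\psi(y+a)-\psi(y)-a\psi'(y)\|\le|a|\,\omega(|a|).
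\end{equation}
\end{lemma}

\begin{proof}
The difference quotients $D_h(x)=\{\psi(x+h)-\psi(x)\}/h$ satisfy
\[
\ip{D_h(x)}{D_{h'}(y)}=\int_0^1\!\!\int_0^1l_{xy}(x+sh,y+th')\,ds\,dt\to l_{xy}(x,y)\qquad(h,h'\to0).
\]
Taking $x=y$ shows that $D_h(x)$ is Cauchy as $h\to0$, and the first assertion follows. Hence $\|\psi'(x)-\psi'(y)\|^2=l_{xy}(x,x)-2l_{xy}(x,y)+l_{xy}(y,y)$, so $\psi'$ is uniformly continuous. Subadditivity of $\omega$ gives its linear bound, and integrating $\psi'$ gives the second inequality in \eqref{eq:taylor}.
\end{proof}

For a function $f$ of the triple, write $Pf=\E f(W)$, $P_nf=\E f(W_{1n})$ and $\Pn f=n^{-1}\sum_if(W_{in})$.

\begin{lemma}\label{lem:mean}
Assume Condition~\ref{c:array}(b)--(c), and let $f$ be continuous with values in a separable Hilbert space.

(i) If $\|f\|\le cM$, then $P_nf\to Pf$, and $\Pn f\to Pf$ in probability.

(ii) If $\|f\|^2\le cM$, then $n^{1/2}(\Pn-P_n)f$ converges in distribution to a centered Gaussian element $\G_f$ with the covariance of $f(W)$.
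\end{lemma}

\begin{proof}
By Skorohod's representation we may take the pairs $(W_{in},W_i)$ $(i=1,\ldots,n)$ independent and identically distributed, with $W_i$ distributed as $W$ and $W_{1n}\to W_1$ almost surely. Let $p=1$ in (i) and $p=2$ in (ii). Uniform integrability gives $f(W_{1n})\to f(W_1)$ in $L_p$. So if $\Pi_s$ projects on the first $s$ vectors of an orthonormal basis, then
\[
\Delta_{ns}=\E\|f(W_{1n})-\Pi_sf(W_1)\|^p\quad\text{satisfies}\quad\lim_{s\to\infty}\limsup_{n\to\infty}\Delta_{ns}=0.
\]
Replace each $f(W_{in})$ by $\Pi_sf(W_i)$. In (i) this changes both means by at most $\Delta_{ns}$ in $L_1$. In (ii) it changes the centered, normalized sum by at most $\Delta_{ns}^{1/2}$ in $L_2$, because independent centered terms are orthogonal. After the replacement, the finite-dimensional law of large numbers and central limit theorem give the limits $\Pi_sPf$ and $\Pi_s\G_f$. Here $\G_f$ exists because the covariance of $f(W)$ has finite trace. Now let $s\to\infty$ \citep[Theorem~3.2]{Bi}.
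\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regard $g$, $\eps$, $\phi$, $\psi$, $\psi'$ and $u$ as continuous functions of the triple, and write $\cov_n$ for covariance under $\Pn$. By \eqref{eq:taylor}, the squared norms of $g$, $g\eps$, $\phi$, $\psi$, $u$ and $(g^\T t)\psi'$, for fixed $t$, are at most $cM$. Lemma~\ref{lem:mean}(ii) therefore applies to each of them, and Lemma~\ref{lem:mean}(i) to each of them and to the product of any two.

\emph{The fitted values.} We have $A_n=\Pn(gg^\T)\to A$ in probability. So with probability tending to one, $\delta_n=\beta_n^*-\beta_n$ equals $A_n^{-1}\Pn(g\eps)$. Since $P_n(g\eps)=0$,
\begin{equation}\label{eq:delta}
n^{1/2}\delta_n=A^{-1}n^{1/2}(\Pn-P_n)(g\eps)+o_p(1)=O_p(1).
\end{equation}
The $i$th residual is $\eps_{in}-a_i$, where $a_i=g(X_{in})^\T\delta_n$. For every $t>0$, uniform integrability gives
\[
\operatorname{pr}\Big\{\max_i|g(X_{in})|>tn^{1/2}\Big\}\le t^{-2}P_n\{|g|^21(|g|>tn^{1/2})\}\to0.
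\]
Hence
\[
\max_i|a_i|=o_p(1),\qquad \sum_ia_i^2=n\,\delta_n^\T A_n\delta_n=O_p(1).
\]

\emph{Linearization.} Write $\psi(\eps_{in}-a_i)=\psi(\eps_{in})-a_i\psi'(\eps_{in})+r_i$ and substitute in \eqref{eq:Cn}. This gives
\begin{equation}\label{eq:lin}
C_n^*=\cov_n(\phi,\psi)-B_n\delta_n+R_n,
\end{equation}
where $B_nt=\cov_n\{\phi,(g^\T t)\psi'\}$ and $R_n=n^{-1}\sum_i\{\phi(X_{in})-\Pn\phi\}\otimes r_i$. Lemma~\ref{lem:mean}(i) shows that $B_n\to B$ in probability. By the Cauchy--Schwarz inequality and \eqref{eq:taylor},
\begin{equation}\label{eq:rem}
n\|R_n\|^2\le\Pn(\|\phi\|^2)\sum_i\|r_i\|^2\le\Pn(\|\phi\|^2)\;\omega\Big(\max_i|a_i|\Big)^2\sum_ia_i^2=o_p(1).
\end{equation}

\emph{Centering.} Covariances are unchanged when $\mu$ and $\nu$ are subtracted from $\phi$ and $\psi$, so
\begin{align*}
\cov_n(\phi,\psi)-C(P_n)={}&(\Pn-P_n)u-\{(\Pn-P_n)\phi\}\otimes(\Pn\psi-\nu)\\
&-(P_n\phi-\mu)\otimes\{(\Pn-P_n)\psi\}.
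\end{align*}
By Lemma~\ref{lem:mean}, each of the last two terms has one factor that is $O_p(n^{-1/2})$ and one that is $o_p(1)$. Together with \eqref{eq:delta}--\eqref{eq:rem}, this yields
\[
n^{1/2}\{C_n^*-C(P_n)\}=n^{1/2}(\Pn-P_n)(u-BA^{-1}g\eps)+o_p(1).
\]
By Lemma~\ref{lem:mean}(ii), the right side converges in distribution to $\G_P$. For product measures $C(P_n)=0$, and the continuous mapping theorem gives $nT_n^*\to\|\G_P\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boot}}
Given the data, the bootstrap sample is an array with product distributions and centered errors. We verify the other requirements of Remark~\ref{rem:prod} for almost every data sequence. Recall that nonnegative variables converging in distribution are uniformly integrable if their means converge to the finite mean of the limit \citep[Theorem~3.6]{Bi}.

Let $J$ be uniform on $\{1,\ldots,n\}$, and write $\E_J$ for the average over $J$. Put $g_i=g(X_i)$, $\eps_i=Y_i-g_i^\T\beta_0$ and $\eps_i^o=\eps_i-\E(\eps)$. By the strong law and the Glivenko--Cantelli theorem, $(X_J,g_J)$ and $\eps_J^o$ almost surely have the required limits in distribution, and the four means in \eqref{eq:four} converge. It remains to replace $\eps_J^o$ by $e_J^o$. In the manner of \citet{Fr}, we compare them in mean square. By Slutsky's theorem and the triangle inequality in $L_2$, it suffices to show that, almost surely,
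\begin{equation}\label{eq:L2}
\E_J\{(e_J^o-\eps_J^o)^2\}\to0,\qquad \E_J\|\psi(e_J^o)-\psi(\eps_J^o)\|^2\to0.
\end{equation}

The Marcinkiewicz--Zygmund law says that the average of $n$ independent copies of a centered variable with a finite moment of order $4/3$ is $o(n^{-1/4})$ almost surely \citep[\S\,5.2]{CT}. Applied to $g_i\eps_i$ and to $\eps_i^o$, it shows that $\hat\beta_n-\beta_0=\{\E_J(g_Jg_J^\T)\}^{-1}\E_J(g_J\eps_J)$ and $\E_J(\eps_J^o)$ are both $o(n^{-1/4})$. Thus
\[
b_i=e_i^o-\eps_i^o=-\{g_i-\E_J(g_J)\}^\T(\hat\beta_n-\beta_0)-\E_J(\eps_J^o)
\]
satisfies $|b_i|\le\rho_n(1+|g_i|)$ with $\rho_n=o(n^{-1/4})$. It follows that $\E_J(b_J^2)=o(n^{-1/2})$ and $\E_J(b_J^4)\le n\{\E_J(b_J^2)\}^2\to0$. By Lemma~\ref{lem:psi},
\[
\E_J\|\psi(e_J^o)-\psi(\eps_J^o)\|^2\le2\rho_n^2\,\E_J\{(1+|g_J|)^2\|\psi'(\eps_J^o)\|^2\}+c\,\E_J(b_J^2+b_J^4).
\]
The first average on the right is bounded, by the strong law, Condition~\ref{c:boot} and the relation $\|\psi'(y)\|^2=l_{xy}(y,y)\le c(1+y^2)$. This proves \eqref{eq:L2}, and Theorem~\ref{thm:main} applies.

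Under $H_0$ we have $\eps^o=\eps=\eta$, and $\E\{|g(X)|^2(1+\eta^2)\}<\infty$ by independence. With the same bound on $l_{xy}$, Condition~\ref{c:null} then implies Condition~\ref{c:boot}. \qed

\subsection{Proof of Proposition~\ref{prop:nondeg}}
If $\xi$ is not almost surely zero, then some $\kappa_r$ is positive and $\sum_r\kappa_rN_r^2$ has a density. Write $\tilde\phi=\phi-\mu$, $\tilde\psi=\psi-\nu$ and $\tau=\E\{\psi'(\eps)\}$. By independence,
\begin{equation}\label{eq:xinull}
\xi=\tilde\phi(X)\otimes\tilde\psi(\eps)-q(X)\otimes\eps\tau,\qquad q(x)=\E\{\tilde\phi(X)g(X)^\T\}A^{-1}g(x),
\end{equation}
and $q$ takes its values in a subspace of dimension at most $d$.

Suppose that $\xi=0$ almost surely and that neither variable is constant. By Fubini's theorem we can fix a value $x$ of $X$ with $\tilde\phi(x)\neq0$ at which \eqref{eq:xinull} vanishes for almost every $\eps$. Then $\tilde\psi(\eps)$ lies in the span of $\tau$ almost surely. Fixing a value of $\eps$ instead shows that $\tilde\phi(X)$ lies almost surely in the subspace just mentioned. For a characteristic kernel the features of distinct points are affinely independent, since an affine relation would give two finitely supported distributions with the same mean feature. So $\eps$ takes at most two values and $X$ at most $d+1$. \qed

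\begin{example}\label{ex:deg}
Let $X$ be uniform on $\{0,1\}$, $g(x)=(1,x)^\T$, $k$ Gaussian, and $\eta$ uniform on $\{-1,1\}$ and independent of $X$. Then $q=\tilde\phi$ on $\{0,1\}$, so $\xi=0$ whenever $\psi(1)-\psi(-1)=\psi'(1)+\psi'(-1)$.

To arrange this, view the complex $L_2$ space of the standard normal distribution as a real Hilbert space, and let $\psi_0(y)$ be the function $s\mapsto e^{iys}$. Let $\Pi$ be the projection onto the orthogonal complement of
\[
w=\psi_0(1)-\psi_0(-1)-\psi_0'(1)-\psi_0'(-1),\qquad w(s)=2i(\sin s-s\cos s).
\]
The kernel $l(x,y)=\ip{\Pi\psi_0(x)}{\Pi\psi_0(y)}$ has the required property and has bounded derivatives of all orders. It is characteristic: two distributions with the same mean feature have characteristic functions differing by a multiple of $w$, and $w$ is unbounded. So Conditions~1--3 of SS hold, while $nT_n\to0$ in probability.
\end{example}

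\subsection{Proof of Proposition~\ref{prop:V}}
We use a standard factorization of four-index kernels \citep[cf.][]{BD}. For a symmetric array $s_{ij}$, the expressions
\begin{equation}\label{eq:fact}
k_{12}(s_{12}+s_{34}-2s_{13})\quad\text{and}\quad\tfrac14(k_{13}-k_{14}-k_{23}+k_{24})(s_{13}-s_{14}-s_{23}+s_{24})
\end{equation}
have the same average over permutations. Indeed, among the sixteen products on the right, four have equal pairs of indices, four have disjoint pairs, and the eight negative ones have pairs sharing one index.

Fix $t\in\R^d$, let subscripts on $\phi$, $\psi$, $\psi'$ and $u$ denote evaluation at $Z_i$, and put
\[
U_{ij}=\tfrac12(\phi_i-\phi_j)\otimes(\psi_i-\psi_j),\qquad V_{ij}=\tfrac12(\phi_i-\phi_j)\otimes\{(g_i^\T t)\psi_i'-(g_j^\T t)\psi_j'\}.
\]
Then $\E(U_{12}\mid Z_1)=(u_1+C)/2$, $\E(U_{12})=C$ and $\E(V_{12})=Bt$. Since $l_x(x,y)=\ip{\psi'(x)}{\psi(y)}$, \eqref{eq:fact} shows that $h^{(0)}$ and $t^\T h^{(1)}$ are the permutation averages of $\ip{U_{12}}{U_{34}}$ and $-2\ip{U_{12}}{V_{34}}$. Hence $h_1^{(0)}=\ip{u_1-C}{C}/2$ and $\gamma^\T t=-2\ip C{Bt}$. Therefore $2\ip C\xi=4h^{(0)}_1+\gamma^\T A^{-1}g_1\eps_1$, with $\xi$ evaluated at $Z_1$, which gives the formula for $\sigma^2$.

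Now let $P$ be a product measure, so that $C=0$. The $l_{xy}$ part of $t^\T h^{(2)}t$ is the permutation average of $2\ip{V_{12}}{V_{34}}$. Given the predictors, the other two terms of $t^\T l^{(2)}_{ij}t$ have mean $\E\{l_{xx}(\eps_1,\eps_2)\}\{(g_i^\T t)^2+(g_j^\T t)^2\}$ for $i\ne j$, which cancels in the alternating sum in \eqref{eq:fact}. Taking conditional expectations,
\[
h_2^{(0)}=\tfrac16\ip{u_1}{u_2},\qquad h_1^{(1)}=-\tfrac12B^*u_1,\qquad t^\T\Lambda t=2\|Bt\|^2,
\]
where $B^*$ is the adjoint of $B$.

Let $(\G_0,\mathcal W)$ be centered Gaussian with the covariance of $(u_1,A^{-1}g_1\eps_1)$, so that $\G_P=\G_0-B\mathcal W$ in distribution. By the first identity, the covariance operator of $u_1$ has nonzero eigenvalues $6\lambda_r$, with unit eigenvectors $v_r$ such that $f_r(Z_1)=(6\lambda_r)^{-1/2}\ip{u_1}{v_r}$. We may thus take $\mathcal Z_r=(6\lambda_r)^{-1/2}\ip{\G_0}{v_r}$ and $\mathcal N=-B^*\G_0/2$. The three terms of
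\[
\|\G_0-B\mathcal W\|^2=\|\G_0\|^2-2\ip{\G_0}{B\mathcal W}+\|B\mathcal W\|^2
\]
are then the three terms of \eqref{eq:Vform}. \qed

\end{document}
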